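# ON TRADING PROJECTIONS FOR ITERATIONS IN COMBINED PHASE I–PHASE II LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each iteration of Todd's combined phase I–phase II projective algorithm projects three vectors and then works with them in $O(n)$ time, chiefly through a two-constraint linear program. We ask what $k$ further projections are worth. For $1\le k\le n$ we give a randomized primal-dual algorithm whose iteration projects $k+4$ vectors onto one subspace, in two batches, and needs $O(nk)$ other real operations. If there is a primal-dual optimal pair of $\ell_1$-size $\rho$, it reaches accuracy $\epsilon$ in $O(\sqrt{(n\log n)/k}\,\log(\rho/\epsilon))$ expected iterations. For $m$ independent equations, and matrix multiplication with exponent $\omega>2$, this gives $O(n^{3/2}m^{\omega-3/2}\sqrt{\log n}\,\log(\rho/\epsilon))$ expected operations. We also show that adding $k$ random constraints to Todd's two-constraint problem gives, with high probability, a potential reduction of order at least $\sqrt{k/\log n}$, once $k$ exceeds a constant multiple of $\log n$.

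Keywords: Linear programming, interior-point method, combining phase I–phase II, random projections.

## 1. INTRODUCTION

We study linear programming problems in the form

$$
(P)\qquad \min\ c^Tx,\qquad Ax=0,\quad d^Tx=1,\quad \xi^Tx=0,\quad x\ge 0,
$$

where $A$ is $m\times n$ and the vector $e$ of ones satisfies every constraint but $\xi^Tx=0$. A standard-form problem takes this shape after adding a homogenizing variable and an artificial variable.

Anstreicher [2] adapted Karmarkar's method [10] to $(P)$, and Todd [14] rebuilt the algorithm around a small relaxation. Todd's iteration scales the problem and projects $c$, $d$ and $\xi$ onto the null space of the scaled matrix. After that it needs neither $A$ nor any further projection. The equations $Ax=0$ are dropped, a linear program with two constraints supplies the lower bound, and the direction is assembled from the projected vectors.

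This division of labor suggests a question. A further projected vector can put back one aggregate of the dropped equations, and many vectors can be projected at once. How far does the number of iterations fall if we project $k$ more vectors, all chosen in advance, and keep the remaining work linear in $n$?

Our main result, Theorem 3.1, is that $O(\sqrt{(n\log n)/k})$ expected iterations per digit of accuracy suffice whenever $(P)$ has an optimal solution. The extra vectors are random sign vectors. They are used only to choose one nonnegative vector, and the primal direction is its projection plus a combination of the three usual ones. Projections of nonnegative vectors also occur in Lemmas 2.2 and 2.3 of [14], where they show that a good direction exists.

To compare with earlier work, call a batch of $O(k)$ projections a *round*.

- Path-following methods need $O(\sqrt n)$ rounds per digit (Renegar [13]; Ye, Todd and Mizuno [18] without a feasible start). Low-rank updating makes these rounds cheaper but not fewer.
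- Lee and Sidford [11] replace $n$ by the rank, up to logarithms.
- Jiang, Kyng and Zöcklein [9] need only $O(1)$ projection matrices per digit, but they use each matrix in full. Assembling one takes $n/k$ rounds.

When $m$ and $n-m$ are of order $n$, the best bound we know is therefore $\min\{\sqrt n,\,n/k\}$, apart from logarithms. Ours is smaller by a power of $n$ for every $k=n^b$ with $0<b<1$.

The result also bears on running time. The best general bounds we know, with logarithms omitted, are $n^{\omega+o(1)}$ [9], which followed [7], and $nm+m^{5/2}$ [4]. Taking $k=m$ gives $n^{3/2}m^{\omega-3/2}$ (Corollary 3.2). This recovers the exponent of [9] by a short argument. It is polynomially smaller than both bounds when $n=m^b$ with $1<b<(8-2\omega)/3$. The omitted logarithms differ: ours contains the size of an optimal primal-dual pair, and theirs contain bounds on the data and the feasible region.

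The closest work is [9]. We follow it in solving a nonlinear centering problem for a fixed projection by a randomized first-order method with $\ell_1$ control. Our subproblem asks only for one-sided inequalities, to constant accuracy, and this is why $k$ random projections are enough. We also use the self-dual model of [18] and [17], and a one-sided neighborhood in the spirit of Ai and Zhang [1]. The inner procedure is an approachability argument (Blackwell [3]) with exponential weights and sampled payoffs, as in [8] and [6]. Projecting random vectors ahead of time appears in Lee, Song and Zhang [12], where it lowers the cost of each of about $\sqrt n$ steps.

The main algorithm is not a projective method. It produces nearly feasible dual solutions in place of the valid lower bounds of [14], and it does not enforce a monotone objective. We work in exact real arithmetic, make no attempt at good constants, and do not prove that the trade-off is optimal.

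Section 2 sets out the algorithm and its direction-finding subproblem. Section 3 contains the convergence theorem, and section 4 solves the subproblem. Section 5 shows what is obtained by putting the $k$ aggregated constraints directly into Todd's relaxation.

## 2. THE ALGORITHM

Our only standing assumptions are $1\le k\le n$ and

(A1) $Ae=0$, $d^Te=1$ and $\xi^Te=1$.

The dual of $(P)$ is

$$
(D)\qquad \max\ z,\qquad A^Tu+zd+\lambda\xi+s=c,\quad s\ge0 .
$$

Products and quotients of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Put

$$
N:=n+1,\qquad \ell:=\ln(2N),\qquad \theta:=\frac1{1200},\qquad \gamma:=\frac\theta2\sqrt{\frac{k}{N\ell}}. \tag{2.1}
$$

For $f\in\mathbb R^N$ we write $f=(f',f_N)$ with $f'\in\mathbb R^n$, and we define

$$
\|f\|_*:=\max\{\|f\|_\infty,\ \sqrt{\ell/k}\,\|f\|\}.
$$

Since $k\le N\ell$, we have $\|\gamma e\|_*=\theta/2$.

Let $M$ be the linear space of pairs $\hat x=(x,\tau)$, $\hat s=(s,\kappa)$ in $\mathbb R^N$ such that, for some $u$, $\zeta$ and $\lambda$,

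$$
Ax=0,\quad \xi^Tx=0,\quad \tau=d^Tx,\quad s=\tau c-A^Tu-\zeta d-\lambda\xi,\quad \kappa=\zeta-c^Tx .
$$

These equations give $x^Ts=\tau(c^Tx-\zeta)$, so

$$
\hat x^T\hat s=0\quad\text{for all }(\hat x,\hat s)\in M. \tag{2.2}
$$

The algorithm maintains a pair $(\hat x,\hat s)$, a scaling vector $\delta>0$, a deficit vector $v\ge0$ and a number $\mu>0$, satisfying

$$
(\hat x-e,\ \hat s-e)\in M,\qquad \hat x\ge\delta,\qquad \delta\hat s\ge\mu(e-v),\qquad \|v\|_*\le\theta/2. \tag{2.3}
$$

It starts with $\hat x=\hat s=\delta=e$, $v=0$ and $\mu=1$. By (2.3), both $\hat x$ and $\hat s$ are positive, and every product $\hat x_j\hat s_j$ is at least $\mu/2$. No upper bound on these products is imposed. The aim is to increase $\mu$.

At each iteration we set

$$
\mu_+:=\mu/(1-\gamma),\qquad g:=\gamma e+(1-\gamma)v,
$$

so that $\|g\|_*\le\theta$. With $\Delta:=\operatorname{diag}(\delta')$, the scaled data are

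$$
\bar A:=A\Delta,\qquad \bar c:=\Delta c,\qquad \bar d:=\Delta d,\qquad \bar\xi:=\Delta\xi .
$$

As in [14], a subscript $q$ denotes orthogonal projection onto the null space of $\bar A$.

**Lemma 2.1.** For each $f\in\mathbb R^N$ there is exactly one $y$ with $(\delta y,\ \mu_+(f-y)/\delta)\in M$. The map $T:f\mapsto y$ is linear, and

$$
(Tf)^T(f-Tf)=0. \tag{2.4}
$$

If $\bar c_q$, $\bar d_q$ and $\bar\xi_q$ are known, then $Tf$ can be computed from $f$ and $f'_q$ in $O(n)$ operations. Likewise, for any $r\in\mathbb R^N$, the number $r^TTf$ can be computed from $f$, $r$ and $r'_q$ in $O(n)$ operations.

**Proof:** Membership in $M$ means that, for some $u$, $\zeta$ and $\lambda$,

$$
\bar Ay'=0,\qquad \mu_+(f'-y')=\delta_Ny_N\bar c-\bar A^Tu-\zeta\bar d-\lambda\bar\xi, \tag{2.5}
$$

$$
\bar\xi^Ty'=0,\qquad \bar d^Ty'=\delta_Ny_N,\qquad \mu_+(f_N-y_N)=\delta_N(\zeta-\bar c^Ty'). \tag{2.6}
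$$

Every such $y$ has $y^T(f-y)=0$ by (2.2). Equations (2.5) hold for some $u$ if and only if

$$
y'=f'_q-(\delta_Ny_N\bar c_q-\zeta\bar d_q-\lambda\bar\xi_q)/\mu_+. \tag{2.7}
$$

Substituting (2.7) in (2.6) gives three linear equations for $(y_N,\zeta,\lambda)$. To form them we need only the inner products of $\bar c_q$, $\bar d_q$, $\bar\xi_q$ with each other and with $f'$.

This system is nonsingular. Indeed, if $f=0$ then $y^Ty=0$, so $y=0$. Then $\zeta=0$ by (2.6), and $\lambda\bar\xi_q=0$ by (2.7). Now $\bar\xi_q^T\Delta^{-1}e=\xi^Te=1$ by (A1), so $\lambda=0$.

The operation counts follow from (2.7) and the identity $r'^Tf'_q=(r'_q)^Tf'$. ∎

The direction is obtained from the following subproblem:

$$
(\mathrm{DFSP}_k)\qquad \text{find } f^+\ge0,\ f^-\ge0 \text{ such that } a:=T(g+f^++f^-)-f^+ \text{ has } \|a\|_*\le24\theta .
$$

To see its purpose, try $f^+=f^-=0$. This is an ordinary Newton-type step, and (2.4) gives $\|a\|\le\|g\|$. However, a single component of $a$ might be nearly as large as $\|g\|$, which is of order $\gamma\sqrt N$. This is what limits the usual analysis to $\gamma$ of order $1/\sqrt N$. The vectors $f^+$ and $f^-$ serve to remove such components, and they only add slack to the inequalities in (2.3).

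Given a solution, let $f:=g+f^++f^-$ and make the replacements

$$
\hat x\leftarrow\hat x+\delta\,(Tf),\quad \hat s\leftarrow\hat s+\mu_+(f-Tf)/\delta,\quad \delta\leftarrow\delta(e+a),\quad v\leftarrow a^2,\quad \mu\leftarrow\mu_+, \tag{2.8}
$$

where all right-hand sides use the old $\delta$.

**Lemma 2.2.** If $(f^+,f^-)$ solves $(\mathrm{DFSP}_k)$, then (2.8) preserves (2.3).

**Proof:** The change in $(\hat x,\hat s)$ lies in $M$ by Lemma 2.1. We have $\|a\|_\infty\le24\theta=1/50$, so the new $\delta$ is positive. Moreover

$$
Tf=a+f^+\ge a,\qquad f-Tf=g+f^--a\ge g-a .
$$

The first inequality shows that the new $\hat x$ is at least $\delta(e+a)$. Since $\mu(e-v)=\mu_+(e-g)$, the second shows that the new $\hat s$ satisfies

$$
\delta\hat s\ge\mu_+(e-g)+\mu_+(g-a)=\mu_+(e-a)
$$

with the old $\delta$. Multiplying by $e+a$ gives the required lower bound $\mu_+(e-a^2)$. Finally, $\|a^2\|_*\le\|a\|_\infty\|a\|_*\le1/2500<\theta/2$. ∎

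The next lemma is proved in section 4. We count an evaluation of the exponential function as one operation; $k$ evaluations are used.

**Lemma 2.3.** Let $\|g\|_*\le\theta$, and let $r^1,\dots,r^k$ be independent and uniformly distributed on $\{-1,1\}^N$. Given $\bar c_q$, $\bar d_q$, $\bar\xi_q$ and the vectors $(r^i)'_q$, one can compute, in $O(nk)$ operations and with no further projection, a pair $(f^+,f^-)$ that solves $(\mathrm{DFSP}_k)$ with probability at least $1/2$.

An iteration now consists of three steps.

1. Draw $r^1,\dots,r^k$ afresh. Project $\bar c$, $\bar d$, $\bar\xi$ and the $k$ vectors $(r^i)'$.
2. Compute $f^+$ and $f^-$ by Lemma 2.3.
3. Project $(g+f^++f^-)'$ and compute $a$. If $\|a\|_*\le24\theta$, *accept* the step and apply (2.8). Otherwise change nothing.

Thus an iteration makes $k+4$ projections onto the same subspace, in two batches, and $O(nk)$ other operations.

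## 3. CONVERGENCE RESULTS

Let $x^t:=x/\tau$, where $\hat x=(x,\tau)$ is the primal vector after $t$ iterations. Let $J_t$ be the number of these iterations whose step was accepted.

**Theorem 3.1.** Assume (A1) and $1\le k\le n$.

a) Each step is accepted with probability at least $1/2$, whatever has happened before.

b) The iterates satisfy $Ax^t=0$, $d^Tx^t=1$, $x^t>0$ and $\xi^Tx^t=1/\tau$. There are multipliers $(u^t,z^t,\lambda^t)$ with

$$
A^Tu^t+z^td+\lambda^t\xi\le c+(\xi^Tx^t)(e-c),\qquad c^Tx^t-z^t\le(1+c^Te)\,\xi^Tx^t .
$$

c) Suppose $(P)$ has an optimal solution $x^*$ with value $z^*$. Let $s^*$ be an optimal dual slack vector, and put $\rho:=1+e^Tx^*+e^Ts^*$. Then

$$
\xi^Tx^t\le2\rho\exp(-\gamma J_t),\qquad |c^Tx^t-z^*|\le(|c^Te-z^*|+\rho)\,\xi^Tx^t .
$$

For $0<\epsilon<1$, the expected number of iterations until $\xi^Tx^t\le\epsilon$ is at most

$$
2\left\lceil\gamma^{-1}\ln\frac{2\rho}{\epsilon}\right\rceil=O\!\left(\sqrt{\frac{n\ln(2n)}{k}}\ \ln\frac{2\rho}{\epsilon}\right).
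$$

d) If $(P)$ has no optimal solution, there is a constant $\rho'$, depending only on the problem, such that $\tau\le\rho'$ and $\kappa\ge\exp(\gamma J_t)/(2\rho')$ for all $t$.

**Proof:** Part (a) is Lemma 2.3. By Lemma 2.2, conditions (2.3) always hold. With (A1), they give $Ax=0$, $d^Tx=\tau$, $\xi^Tx=1$ and

$$
s=e+(\tau-1)c-A^Tu-\zeta d-\lambda\xi>0,\qquad \kappa=1+\zeta-c^T(x-e)>0
$$

for some $(u,\zeta,\lambda)$. Dividing by $\tau$ proves (b).

Since $\mu=(1-\gamma)^{-J_t}$, conditions (2.3) also give

$$
\tau\kappa\ge\tfrac12\exp(\gamma J_t). \tag{3.1}
$$

Let $(\hat x^*,\hat s^*)$ be any element of $M$. Apply (2.2) to this element, to $(\hat x-e,\hat s-e)$, and to their sum. The result is

$$
\hat x^T\hat s^*+\hat s^T\hat x^*=e^T(\hat x^*+\hat s^*). \tag{3.2}
$$

For (c), take $\hat x^*=(x^*,1)$ and $\hat s^*=(s^*,0)$. This pair lies in $M$, with $\zeta=z^*$. Equation (3.2) becomes

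$$
x^Ts^*+s^Tx^*+\kappa=\rho .
$$

Hence $\kappa\le\rho$, and (3.1) gives the bound on $\xi^Tx^t=1/\tau$. Next write $c=A^Tu^*+z^*d+\lambda^*\xi+s^*$, and take inner products with $x$ and with $e$. Subtracting gives

$$
c^Tx-z^*\tau=(c^Te-z^*)+x^Ts^*-e^Ts^* .
$$

Both $x^Ts^*$ and $e^Ts^*$ lie in $[0,\rho]$, so dividing by $\tau$ gives the bound on the objective. By (a), each accepted step takes at most two iterations on average, and the iteration count follows.

For (d), we exhibit a nonnegative element of $M$ with $\tau^*=0$ and $\kappa^*=1$. If $(P)$ is infeasible, Farkas' lemma gives $u$ and $\lambda$ with $s^*:=-A^Tu-d-\lambda\xi\ge0$; take $x^*=0$ and $\zeta=1$. If $(P)$ is unbounded, take a ray $x^*$ with $c^Tx^*=-1$, together with $s^*=0$ and $\zeta=0$. In either case (3.2) gives $\tau\le\rho':=e^T(\hat x^*+\hat s^*)$. The bound on $\kappa$ then follows from (3.1). ∎

The estimates of [14, Theorem 3.1] decay like $\exp(-.3t/n)$. They contain the factor $e^Tx^t/n$, which is controlled there by assuming a bounded optimal set. Part (c) depends only on the size of one optimal pair, and the algorithm does not need to know this size.

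**Corollary 3.2.** Suppose that (A1) holds, $A$ has full row rank $m\ge1$, and $(P)$ has an optimal solution. Let $2<\omega\le3$ be such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. With $k=m$, the algorithm attains $\xi^Tx^t\le\epsilon$, and the corresponding bound of Theorem 3.1(c) on the objective, in

$$
O\!\left(n^{3/2}\,m^{\omega-3/2}\,\sqrt{\ln n}\ \ln(2\rho/\epsilon)\right)
$$

expected operations.

**Proof:** The projection is $I-\bar A^T(\bar A\bar A^T)^{-1}\bar A$. Cut $\bar A$ into $\lceil n/m\rceil$ blocks of at most $m$ columns. Forming $\bar A\bar A^T$ then costs $O(nm^{\omega-1})$, and inverting this positive definite matrix costs $O(m^\omega)$. Applying the three factors in turn to a block of at most $m+3$ vectors costs $O(nm^{\omega-1})$. The other work in an iteration is $O(nm)$. Now multiply by the number of iterations in Theorem 3.1(c). ∎

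## 4. SOLVING THE DIRECTION-FINDING SUBPROBLEM

Here we prove Lemma 2.3. For $w\in\mathbb R^N$, let $w_+$ and $w_-$ be its positive and negative parts, so that $w=w_+-w_-$ and $|w|=w_++w_-$. Define

$$
a(w):=T(g+|w|)-w_+ .
$$

The method rests on the fact that $a(w)$ never has a large positive inner product with $w$.

**Lemma 4.1.** For every $w\in\mathbb R^N$, the vector $a=a(w)$ satisfies

$$
w^Ta=-\|a\|^2+g^Ta+g^Tw_+ .
$$

**Proof:** For $f=g+|w|$ we have $Tf=a+w_+$ and $f-Tf=g+w_--a$. These vectors are orthogonal by (2.4). Expand their inner product and use $w_+^Tw_-=0$. ∎

We shall choose each $w$ to point at the largest components of a running sum of the vectors $a(w)$. Let $\beta:=\theta k/\ell$ and

$$
\Phi(S):=\beta^2\ln\Big(\frac1N\sum_{j=1}^N\cosh(S_j/\beta)\Big).
$$

This function has the following properties:

$$
\Phi(0)=0,\qquad \Phi(S)\ge\max\{0,\ \beta\|S\|_\infty-\beta^2\ell\},\qquad \|\nabla\Phi(S)\|_1\le\beta, \tag{4.1}
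$$

$$
\Phi(S+h)\le\Phi(S)+\nabla\Phi(S)^Th+\tfrac12\|h\|_\infty^2. \tag{4.2}
$$

For (4.1), use $\cosh\psi\ge\max\{1,e^{|\psi|}/2\}$ and $|\sinh\psi|\le\cosh\psi$. For (4.2), note that the second derivative of $\Phi$ in the direction $h$ is the variance of a random variable taking the values $\pm h_j$, so it is at most $\|h\|_\infty^2$.

The procedure starts with $S^0:=0$. For $i=1,\dots,k$ it sets

$$
w^i:=\nabla\Phi(S^{i-1}),\qquad \psi_i:=(r^i)^Ta(w^i),\qquad S^i:=S^{i-1}+\psi_ir^i. \tag{4.3}
$$

It returns

$$
f^+:=\frac1k\sum_{i=1}^k w^i_+,\qquad f^-:=\frac1k\sum_{i=1}^k w^i_- .
$$

The vectors $a(w^i)$ are never computed. Only the number

$$
\psi_i=(r^i)^TT(g+|w^i|)-(r^i)^Tw^i_+
$$

is needed, and Lemma 2.1 obtains it in $O(n)$ operations from the projection of $(r^i)'$. This is why all $k$ projections can be made before the loop begins.

Every component of $S$ changes by $\pm\psi_i$ in step $i$. So one exponential and $O(n)$ arithmetic operations update the numbers $\exp(\pm S_j/\beta)$ and the gradient. The total cost is $O(nk)$.

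**Proof of Lemma 2.3:** It remains to bound the probability of success. Write $a^i:=a(w^i)$ and $V:=\sum_i\mathbb E\|a^i\|^2$. Since $T$ is linear, the vector $a$ in $(\mathrm{DFSP}_k)$ is

$$
a=\frac1k\sum_{i=1}^k a^i .
$$

Let $\mathbb E_i$ denote expectation given $r^1,\dots,r^{i-1}$. These earlier vectors determine $w^i$ and $a^i$. Since $\mathbb E_i[r^i(r^i)^T]=I$, we have

$$
\mathbb E_i[\psi_ir^i]=a^i,\qquad \mathbb E_i\|\psi_ir^i\|_\infty^2=\mathbb E_i\psi_i^2=\|a^i\|^2. \tag{4.4}
$$

The hypothesis on $g$ gives $\|g\|^2\le\theta^2k/\ell=\theta\beta$. Together with (4.1), it also gives $g^Tw^i_+\le\theta\beta$. By (4.2), (4.4) and Lemma 4.1,

$$
\begin{aligned}
\mathbb E_i\Phi(S^i)-\Phi(S^{i-1})&\le(w^i)^Ta^i+\tfrac12\|a^i\|^2\\
&=-\tfrac12\|a^i\|^2+g^Ta^i+g^Tw^i_+\\
&\le-\tfrac14\|a^i\|^2+2\theta\beta .
\end{aligned}
$$

The last line uses $g^Ta^i\le\|g\|^2+\frac14\|a^i\|^2$. Summing over $i$ gives

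$$
\mathbb E\,\Phi(S^k)+V/4\le2k\theta\beta. \tag{4.5}
$$

We next bound the sampling error $Z:=\sum_i(a^i-\psi_ir^i)$, for which $ka=S^k+Z$. By (4.4), its terms have conditional mean zero and satisfy

$$
\mathbb E_i\|a^i-\psi_ir^i\|_\infty^2\le2\|a^i\|^2+2\,\mathbb E_i\psi_i^2=4\|a^i\|^2 .
$$

Apply (4.2) along the partial sums of $Z/4$. The linear terms have mean zero, so $\mathbb E\,\Phi(Z/4)\le V/8$.

Now $\beta^2\ell=k\theta\beta$, so (4.1) yields

$$
\beta\,\mathbb E\|S^k\|_\infty\le\mathbb E\,\Phi(S^k)+k\theta\beta,\qquad \beta\,\mathbb E\|Z\|_\infty\le V/2+4k\theta\beta .
$$

Since $\Phi\ge0$, inequality (4.5) implies $\mathbb E\,\Phi(S^k)+V/2\le4k\theta\beta$. Adding the two bounds and dividing by $k\beta$ gives

$$
\mathbb E\|a\|_\infty\le9\theta .
$$

By convexity and (4.5) we also have

$$
\mathbb E\|a\|^2\le V/k\le8\theta\beta=8\theta^2k/\ell .
$$

Hence $\mathbb E\|a\|_*\le(9+\sqrt8)\theta<12\theta$. By Markov's inequality, $\|a\|_*\le24\theta$ with probability at least $1/2$. ∎

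## 5. THE $(k+2)$-CONSTRAINT LINEAR PROGRAMMING PROBLEM

The procedure above looks at each random vector once. One can also use all $k$ together and stay within Todd's algorithm, keeping its valid lower bounds.

In this section the scaling is that of [14]. Thus $\Delta$ is the diagonal matrix of the current iterate, and $\bar Ae=0$. Let $r^1,\dots,r^k$ be independent uniform sign vectors in $\mathbb R^n$. Each $r^i-r^i_q$ lies in the row space of $\bar A$, so the following is a relaxation of the scaled problem:

$$
(\mathrm{RP}_k)\qquad \min\ \bar c_q^Tw,\qquad \bar d_q^Tw=1,\quad \bar\xi_q^Tw=0,\quad (r^i-r^i_q)^Tw=0\ \ (1\le i\le k),\quad w\ge0 .
$$

For $k=0$ this is Todd's problem (RP). Vu, Poirion and Liberti [16] use random aggregation to approximate a linear program in one stage. Here it is applied to the scaled problem at each iteration.

If $(\mathrm{RP}_k)$ is infeasible, so is $(P)$. Otherwise its value is a lower bound on that of $(P)$. Let $\bar z$ be the best lower bound found so far, and let $w$ be an optimal solution or an improving ray of $(\mathrm{RP}_k)$. Then $h^Tw_q\le0$ for $h=\bar\xi$ and for $h=\bar c-\bar z\bar d$, where the latter is read as $\bar d$ if $\bar z=-\infty$.

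Suppose we move from $e$ to $e+\alpha w_q>0$, with $\alpha>0$. For each such $h$, the potential $n\ln h^T\bar x-\sum_j\ln\bar x_j$, if defined at both points, falls by at least

$$
\Gamma(\alpha):=\sum_j\ln\big(1+\alpha(w_q)_j\big).
$$

We use a standard consequence of [15, Theorem 4.6.1]. Let $G$ be the matrix with rows $(r^i)^T/\sqrt k$. There is an absolute constant $0<c_0\le1$ such that, for any fixed subspace of dimension at most $c_0k$, with probability at least $1-2\exp(-c_0k)$,

$$
\tfrac12\|y\|\le\|Gy\|\le\tfrac32\|y\|\quad\text{for all $y$ in the subspace.} \tag{5.1}
$$

**Lemma 5.1.** Let $n\ge3$, and suppose $\sigma:=\lfloor c_0k/(4\ln n)\rfloor\ge1$. With probability at least $1-2\exp(-c_0k/2)$, the following holds. For every nonzero $w\ge0$ satisfying the $k$ random equations of $(\mathrm{RP}_k)$, there is $\alpha>0$ with $e+\alpha w_q>0$ and

$$
\Gamma(\alpha)\ge\frac{\sqrt\sigma}{24}-\frac38 .
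$$

**Proof:** Write $Qy:=y-y_q$, so that the random equations read $GQw=0$. The images under $Q$ of vectors with at most $2\sigma$ nonzero entries lie in at most $n^{2\sigma}\le\exp(c_0k/2)$ subspaces, each of dimension at most $2\sigma\le c_0k$. With the stated probability, (5.1) holds on all of them.

We use a block decomposition familiar from compressed sensing (see, e.g., [5]). Write $w=w^0+w^1+\cdots$, where $w^0$ carries the $\sigma$ largest entries of $w$, $w^1$ the next $\sigma$, and so on. Put $\eta:=e^T(w-w^0)$. Since $\|w^i\|\le e^Tw^{i-1}/\sqrt\sigma$ for $i\ge1$, we have $\sum_{i\ge2}\|w^i\|\le\eta/\sqrt\sigma$. By (5.1) and $GQw=0$,

$$
\|Q(w^0+w^1)\|\le2\Big\|\sum_{i\ge2}GQw^i\Big\|\le3\sum_{i\ge2}\|w^i\| .
$$

Therefore $\|Qw\|\le4\eta/\sqrt\sigma$.

If $\eta=0$, then $w_q=w\ge0$ and $\Gamma(\alpha)$ is unbounded. Otherwise set

$$
\alpha:=\frac{\sqrt\sigma}{8\eta},\qquad y:=\alpha w,\qquad b:=Qy,\qquad \Lambda:=\sum_j\ln(1+y_j).
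$$

Then $\|b\|\le\frac12$, so $e+\alpha w_q=e+y-b>0$. Also $e^Tb=0$, because $Qe=0$. Using $\ln(1-\psi)\ge-\psi-\psi^2$ for $|\psi|\le\frac12$, we obtain

$$
\begin{aligned}
\Gamma(\alpha)&\ge\Lambda-\sum_j\frac{b_j}{1+y_j}-\|b\|^2\\
&=\Lambda+\sum_j\frac{b_jy_j}{1+y_j}-\|b\|^2\\
&\ge\Lambda-\tfrac12\sqrt\Lambda-\tfrac14\ \ge\ \tfrac12\Lambda-\tfrac38 .
\end{aligned}
$$

The last line uses the Cauchy–Schwarz inequality and $(y_j/(1+y_j))^2\le\ln(1+y_j)$.

Finally, $\Lambda\ge(\ln2)\sum_j\min\{1,y_j\}$. If the $\sigma$ largest entries of $y$ are all at least one, this sum is at least $\sigma$. If not, all the other entries are below one, and they add up to $\alpha\eta=\sqrt\sigma/8$. In both cases $\Lambda/2\ge(\ln2)\sqrt\sigma/16\ge\sqrt\sigma/24$. ∎

Thus, once $k$ exceeds a constant multiple of $\log n$, the constant potential reduction of [14] rises to order $\sqrt{k/\log n}$. A reduction of order $n$ corresponds to one digit in the estimates of [14]. So this guarantee amounts to $O(n\sqrt{(\log n)/k})$ iterations per digit, which never falls below order $\sqrt n$ for $k\le n$. With the same number of random projections, Theorem 3.1 gives a bound smaller by a factor of $\sqrt n$.

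## REFERENCES

[1] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP," *SIAM Journal on Optimization* 16 (2005) 400–417.

[2] K.M. Anstreicher, "A combined phase I–phase II projective algorithm for linear programming," *Mathematical Programming* 43 (1989) 209–223.

[3] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics* 6 (1956) 1–8.

[4] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," *Proceedings of STOC* (2021).

[5] E.J. Candès, Y.C. Eldar, D. Needell and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Applied and Computational Harmonic Analysis* 31 (2011) 59–73.

[6] K.L. Clarkson, E. Hazan and D.P. Woodruff, "Sublinear optimization for machine learning," *Journal of the ACM* 59 (2012).

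[7] M.B. Cohen, Y.T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021); arXiv:1810.07896.

[8] M.D. Grigoriadis and L.G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games," *Operations Research Letters* 18 (1995) 53–58.

[9] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[10] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[11] Y.T. Lee and A. Sidford, "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033 (2019).

[12] Y.T. Lee, Z. Song and Q. Zhang, "Solving empirical risk minimization in the current matrix multiplication time," *Proceedings of COLT* (2019).

[13] J. Renegar, "A polynomial-time algorithm, based on Newton's method, for linear programming," *Mathematical Programming* 40 (1988) 59–93.

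[14] M.J. Todd, "On Anstreicher's combined phase I–phase II projective algorithm for linear programming," *Mathematical Programming* 55 (1992) 1–15.

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[16] K. Vu, P.-L. Poirion and L. Liberti, "Random projections for linear programming," *Mathematics of Operations Research* 43 (2018) 1051–1071.

[17] X. Xu, P.-F. Hung and Y. Ye, "A simplified homogeneous and self-dual linear programming algorithm and its implementation," *Annals of Operations Research* 62 (1996) 151–171.

[18] Y. Ye, M.J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994) 53–67.
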